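# Conditioning Without Regret: Universal Bayes Mixtures Predict Selected Bits of Every Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model of inputs and labels becomes a classifier by conditioning, but its usual guarantee covers only the total loss on inputs and labels together. Whether a universal prior predicts well on the labels alone, when the inputs are arbitrary, is the problem of selected bits. We solve the regret form of this problem for universal Bayes mixtures, with no assumption on inputs or labels. On every sequence, the log-loss regret over $N$ selected positions against a forecaster of complexity $k\le N$ is $O(\sqrt{N(k+\log\log N)})$. We also prove a lower bound of $\Omega(\sqrt{Nk})$ for every such mixture, so the rate is optimal once $k\ge\log\log N$. The main tool is an exponential inequality for mixtures whose weights grow over time.

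## 1 INTRODUCTION

A single sequence model is often used for many supervised tasks. It reads the examples seen so far and a new input, and its conditional distribution for the next symbol serves as the prediction. The inputs may come from a user, an experimenter or an adversary, and we have no reason to think that the model describes them well. We would like the label predictions to be good anyway.

For a Bayes mixture this can fail, because the inputs move the posterior. Suppose model $A$ draws one of eight inputs uniformly and labels it with a fair coin. Model $B$ always produces the first input and labels it $0$ with probability $0.99$. Let the data repeat the first input with alternating labels. The likelihood per example is $1/16$ under $A$ and about $1/10$ under $B$, so the posterior settles on $B$. The mixture then loses about $2.3$ nats per label, while $A$ loses $0.7$.

One remedy is to delete the input factors from every model before mixing, as in the truncated factorization of an intervention (Pearl, 2009). This requires knowing in advance which positions are labels. One might hope that a universal prior needs no such help, since it also contains the hybrid that takes its inputs from $B$ and its labels from $A$. However, a proof along these lines needs the hybrid that takes its inputs from the universal prior itself. Its factors are ratios of quantities that can only be approximated from below, so universality does not apply to it.

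Hutter (2005, 2009) asked whether universal prediction succeeds on selected bits. Lattimore et al. (2011) proved that normalized Solomonoff induction does when the labels follow a deterministic computable rule without error. They left open noisy labels and rates. We treat both, for mixtures of computable models, and we allow the labels to be adversarial.

**Contributions:** We show that every universal Bayes mixture has square-root regret on every computably selected part of every sequence (Theorem 1). We show that no such mixture does better (Theorem 2). For online classification with $T$ examples, this places the worst-case price of conditioning, relative to deleting the input factors, between orders $\sqrt T$ and $\sqrt{T\log\log T}$. The upper bound extends, with a logarithmic change, to Cover's prior and to Solomonoff's prior normalized at a horizon (Theorem 3). We make no claim about the one-step normalization of Solomonoff's prior, for which Lattimore et al. phrased their questions.

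## 2 RELATED WORK

Solomonoff (1978) bounded the total prediction error of the universal prior on sequences drawn from a computable measure. Cover (1974) proposed a related prior that sums over finite extensions of the data. The classical bounds rest on dominance of joint probabilities, which says nothing about how the loss is divided between inputs and labels.

For selected bits, Lattimore et al. (2011) showed that normalization is necessary for their convergence theorem. Andreev and Kumok (2016) showed that the ratio of a priori probabilities that bounds the error in that theorem need not be summable. Wyeth and Hutter (2025) carried the convergence theorem over to agents that condition on their own actions, and they list the stochastic case as open. Bauwens and Kuznetsov (2026) revisit Solomonoff induction of selected bits and online classification. Kusum (2026) answers the stochastic question for a predictor with access to a reflective oracle. We know of no earlier sublinear regret bound on arbitrary labels for an enumerable joint universal prior.

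Predictors built for the purpose have constant regret. Examples are the chronological mixture of Hutter (2005), the online a priori probability of Chernov et al. (2008), and the specialist algorithms of Freund et al. (1997). They do not update on unselected positions. Bauwens (2014) showed that the joint universal prior can be exponentially larger than the product of the online priors for odd and even bits, so the joint prior does not factor into such predictors.

Two ideas in our proofs come from algorithmic randomness. Comparing the speeds at which enumerable reals converge follows Barmpalias and Lewis-Pye (2017). Moving weight through strings in lexicographic order is related to the constructions of Hutter and Muchnik (2007) and Andreev and Kumok (2016).

## 3 METHODS

We study the mixture while its weights are being enumerated. Section 3.1 gives definitions. Section 3.2 shows that little weight can arrive at a string while the regret on that string is large. Section 3.3 turns this into a bound for every string and states the lower bound.

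### 3.1 Preliminaries

**Notation:** Strings are binary, $\epsilon$ is the empty string, and $x\sqsubseteq z$ means that $x$ is a prefix of $z$. A real or a function is *enumerable* if it can be computably approximated from below. A real is computable if both it and its negative are enumerable. We write $K$ for prefix complexity in bits. The complexity of an enumerable object is the least complexity of a program for it.

**Universal Weights:** Let $U$ be a universal prefix machine of the usual kind: from any prefix machine $U'$ one can compute a string $\alpha$ with $U(\alpha p)=U'(p)$ for all $p$. Put $m(i)=\sum_{U(p)=i}2^{-|p|}$. We use two standard facts about an enumerable $q\ge0$ with $\sum_iq(i)\le1$ (Downey and Hirschfeldt, 2010).

- **(K1)** From a program for $q$ one can compute a prefix machine that, on fair coin flips, outputs $i$ with probability $q(i)$.
- **(K2)** There is a constant $C_q$ with $q(i)\le C_q2^{-K(i)}$ for all $i$.

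We also use two consequences of (K1).

- **(K3)** For a constant $c_0$, the function $m-2^{-K(q)-c_0}q$ is nonnegative and enumerable. Indeed, let $U'$ read a description of a program for $q$ and then run the machine from (K1). The subtracted term is the weight of the inputs to $U$ that begin with one fixed string.
- **(K4)** No $m(i)$ is computable. Otherwise, apply (K3) with $q(i)$ equal to an incomputable enumerable real, and conclude that $-q(i)$ is enumerable.

**Mixtures:** A *model* $P$ is a distribution on finite and infinite sequences, and $P(x)$ is the probability that the sequence begins with $x$. Thus $P(x)\ge P(x0)+P(x1)$.

**Definition 1 (Universal Bayes mixture).** Let $(P_i)$ be a uniformly computable family of models that contains the point mass on each finite string $z$, at a computable index $\iota(z)$. The mixture and its predictions are
$$\xi(x)=\sum_i m(i)P_i(x),\qquad \xi(b\mid x)=\frac{\xi(xb)}{\xi(x0)+\xi(x1)}.$$

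The point masses alone give $\xi(x)=\sum_{z\sqsupseteq x}m(z)$, which is Cover's prior with $m$ in place of $2^{-K}$. One may add any effective model class, such as all primitive recursive measures. Constants below depend on $U$ and the family.

**Definition 2 (Forecaster).** A forecaster $F=(\sigma,\nu)$ consists of a decidable set $\sigma$ of strings and an enumerable $\nu\ge0$ with $\nu(\epsilon)\le1$ and
$$\nu(x0)+\nu(x1)\le\nu(x)\ \ (x\in\sigma),\qquad \nu(x0),\,\nu(x1)\le\nu(x)\ \ (x\notin\sigma).$$
Position $t$ of $z$ is *selected* if $z_{<t}\in\sigma$, and $N(z)$ counts the selected positions. The regret is
$$R_F(z)=\ln\frac{\nu(z)}{\xi^\sigma(z)},\qquad \xi^\sigma(z)=\prod_{t\text{ selected}}\xi(z_t\mid z_{<t}).$$

A computable prediction rule $f$ gives $\nu_f(z)=\prod_{t\text{ selected}}f(z_t\mid z_{<t})$. Then $R_F$ is the usual difference of log-losses. In *online classification*, the string alternates between inputs from a decidable prefix-free set and one-bit labels, and the labels are selected.

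### 3.2 An Inequality for Growing Mixtures

Fix $0<\lambda<1$. For $a,d\ge0$ define
$$C_\lambda=\frac{\pi\lambda}{\sin\pi\lambda},\qquad \varphi(a,d)=\int_0^d\Big(\frac{a+y}{d-y}\Big)^{\lambda}dy,\qquad \chi(d)=\frac{d^{1-\lambda}}{1-\lambda}.$$
Rescaling gives $\varphi(a,d)=\int_0^1(a+ud)^\lambda d^{1-\lambda}(1-u)^{-\lambda}du$. So $\varphi$ is nondecreasing in each argument, and it is superadditive in $(a,d)$ by Hölder's inequality. The beta integral gives $\varphi(0,d)=C_\lambda d$.

Let $g$ be continuous and nondecreasing on $[0,\infty)$ with $g(0)=0$. For an interval $(s,s']$ put $a=g(s)$ and $d=g(s')-g(s)$. A measure $\mu$ on $(0,\infty)$ is of *type I* for $(g,L)$ if $\mu(s,s']\le L\varphi(a,d)$ on every interval. It is of *type II* if $\mu(s,s']\le L\chi(d)$ on every interval.

**Lemma 1.**
1. *If $\mu$ is of type II for $(g,L)$, then $g^\lambda\mu$ is of type I for $(g,L)$.*
2. *If $\mu$ is of type I for $(g,L)$, then $g^{-\lambda}\mu$ is of type II for $(g,C_\lambda L)$.*

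The proof is in Appendix A.1. A round trip between the types costs only $C_\lambda=1+O(\lambda^2)$. The absence of a term of order $\lambda$ is the source of the square-root rate.

Now let $w_s(i)$ be weights that are continuous and nondecreasing in $s\ge0$, with $w_0=0$ and $\sum_iw_\infty(i)<\infty$. Put $\xi_s=\sum_iw_s(i)P_i$ and
$$E_s(z)=C_\lambda^{-N(z)}\Big(\frac{\nu(z)}{\xi_s^\sigma(z)}\Big)^{\lambda}.$$
This is defined whenever $w_s(\iota(z))>0$. The next result uses no computability.

**Proposition 1.** $\displaystyle\sum_z\int_0^\infty E_s(z)\,dw_s(\iota(z))\le\sum_iw_\infty(i).$

*Proof.* By monotone convergence it suffices to sum over $|z|\le n$. Write $g_x(s)=\xi_s(x)$. Set $\mu_x=0$ for $|x|>n$, and otherwise put $\mu_x=\nu(x)^\lambda\,dw_s(\iota(x))+\mu'_x$, where
$$\mu'_x=\begin{cases}\mu_{x0}+\mu_{x1},&x\notin\sigma,\\[2pt] C_\lambda^{-1}(g_{x0}+g_{x1})^\lambda\sum_b g_{xb}^{-\lambda}\mu_{xb},&x\in\sigma.\end{cases}$$
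The sum to be bounded is the total mass of $\mu_\epsilon$. Put $L_x=\nu(x)^\lambda/C_\lambda$. We show by backward induction that $\mu_x$ is of type I for $(g_x,L_x)$.

First, $\mu'_x$ is of type I for $(g_{x0}+g_{x1},L_x)$. For $x\notin\sigma$ this is superadditivity of $\varphi$. For $x\in\sigma$, Lemma 1(2) shows that $C_\lambda^{-1}g_{xb}^{-\lambda}\mu_{xb}$ is of type II for $(g_{xb},L_{xb})$. Let $d_b$ be the increment of $g_{xb}$ on an interval. Hölder's inequality gives
$$\sum_b\nu(xb)^\lambda d_b^{1-\lambda}\le\nu(x)^\lambda(d_0+d_1)^{1-\lambda}.$$
So the sum over $b$ is of type II for $(g_{x0}+g_{x1},L_x)$, and Lemma 1(1) applies.

Next fix an interval. Let $a,a_0,a_1$ be the initial values of $g_x,g_{x0},g_{x1}$, let $d,d_0,d_1$ be their increments, and let $d_*$ be the increment of $w_s(\iota(x))$. Every increment of $\xi_s$ is a nonnegative combination of models, so
$$a\ge a_0+a_1,\qquad d\ge d_*+d_0+d_1.\tag{1}$$
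Hence $\mu_x$ gives the interval mass at most
$$L_x\big[\varphi(0,d_*)+\varphi(a_0+a_1,d_0+d_1)\big]\le L_x\varphi(a,d).$$
This completes the induction. At the root, $\mu_\epsilon(0,s]\le\varphi(0,g_\epsilon(s))/C_\lambda=\sum_iw_s(i)$. ∎

### 3.3 Upper and Lower Bounds

Proposition 1 bounds an average over the enumeration. Universality upgrades it to a bound on the final mixture at every string. Proofs of the theorems are in the appendix.

**Theorem 1 (Upper bound).** *For every universal Bayes mixture there is a constant $c$ such that, for every forecaster $F$ and every string $z$,*
$$R_F(z)\le3\sqrt{kN}+2k,\qquad\text{where } N=N(z),\quad k=K(F)\ln2+2\ln\ln(N+3)+c.$$

The bound does not depend on the length or complexity of the unselected part of $z$. The same predictor satisfies it for all selections at once.

**Theorem 2 (Lower bound).** *Fix a universal Bayes mixture, and consider online classification with an infinite input set. There are constants $c>0$ and $k_0$ with the following properties.*

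*(a) For every $T\ge k_0$, some sequence of $T$ examples gives regret at least $c\sqrt T$ against the fair coin.*

*(b) For every $k_0\le k\le T$, some sequence of $T$ examples gives regret at least $c\sqrt{kT}$ against a forecaster of complexity at most $k$. This forecaster selects some of the labels and predicts them with a fair coin.*

Thus the worst-case regret over at most $N$ selected positions, against forecasters of complexity at most $k$, is $\Theta(\sqrt{Nk})$ whenever $\max(k_0,\ln\ln N)\le k\le N$.

## 4 CONNECTIONS WITH EXISTING APPROACHES

We compare conditioning with discriminative prediction, and then extend the upper bound to other priors in the literature.

### 4.1 Relationship with Discriminative Prediction

In online classification, the universal chronological semimeasure $\nu^*$ mixes label mechanisms and has no input factors. It is a forecaster, and $\nu^*\ge2^{-K(f)-O(1)}\nu_f$ for every computable rule $f$ (Hutter, 2005).

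**Corollary 1.** *On every sequence $z$ of $T\ge1$ examples,*
$$\xi^\sigma(z)\ge\nu^*(z)\exp\big(-C\sqrt{T\ln\ln(T+3)}\big).$$
*Hence the regret against any computable rule $f$ is at most $K(f)\ln2+C'\sqrt{T\ln\ln(T+3)}$, where $C$ and $C'$ do not depend on $f$.*

*Proof.* Apply Theorem 1 to the single forecaster $\nu^*$. ∎

For infinite input sets, Theorem 2(a) shows that the exponent cannot be improved to $o(\sqrt T)$.

**Corollary 2.** *Let each label be drawn from a computable rule $f$ given the past, and let the inputs be chosen by any adaptive, possibly incomputable, mechanism. The expected sum of the Kullback–Leibler divergences from $f$ to the first $T$ label predictions is at most $K(f)\ln2+C'\sqrt{T\ln\ln(T+3)}$.*

*Proof.* This expected sum equals the expected regret. ∎

### 4.2 Other Universal Priors

Let $M$ be Solomonoff's prior for a universal monotone machine that simulates other machines after a computable prefix, as $U$ does.

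**Theorem 3.** *The bound $R_F(z)\le3\sqrt{kN}+2k$ also holds in the following cases.*

*(a) The weights $m$ are replaced by any enumerable $w$ with $\sum_iw(i)\le1$ and $w\ge c\,2^{-K}$ for some $c>0$. This includes Cover's original prior. Here $k=O(K(F)+\ln(N+2))$.*

*(b) Each $P_{\iota(z)}$ is only required to be supported on extensions of $z$, so all models may be measures on infinite sequences. Here $K(F,|z|)$ replaces $K(F)$ in Theorem 1.*

*(c) The mixture is replaced by $M^{[n]}(x)=\sum_{y\sqsupseteq x,\,|y|=n}M(y)$, and $|z|=n$. Here $K(F,n)$ replaces $K(F)$.*

The argument does not apply to $M$ with one-step normalization. A monotone machine can print $x$ and much later print another bit. Then $M(x0)$ grows while $M(x)$ does not, which violates (1).

## 5 CONCLUSION

A universal Bayes mixture competes with every computable forecaster on every computably selected part of the data, without being told which part matters. Its regret grows as a square root, and this is unavoidable. Two gaps remain. For a fixed selection rule our bounds differ by a factor $\sqrt{\log\log T}$. Our lower bound also uses an unbounded set of inputs, and we have not determined the rate when inputs have a fixed length and every label is selected.

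# Appendix

## A Proofs

### A.1 Proof of Lemma 1

Fix an interval $(s,s']$. If $d=0$ it is $\mu$-null, so assume $d>0$. For $0<y<d$, let $s_y$ be the last point of the interval with $g(s_y)=a+y$.

(1) On the interval, $g(t)^\lambda=a^\lambda+\int_0^d\mathbf 1\{t>s_y\}\,\lambda(a+y)^{\lambda-1}dy$. Integrate against $\mu$, use the type II bound, and integrate by parts:
$$\int_{(s,s']}g^\lambda d\mu\le L\Big[a^\lambda\chi(d)+\int_0^d\chi(d-y)\,\lambda(a+y)^{\lambda-1}dy\Big]=L\varphi(a,d).$$

(2) The set $\{g=0\}$ is $\mu$-null. Elsewhere,
$$g(t)^{-\lambda}=(a+d)^{-\lambda}+\int_0^d\mathbf 1\{t\le s_y\}\,\lambda(a+y)^{-\lambda-1}dy.$$
The type I bound and integration by parts give
$$\int_{(s,s']}g^{-\lambda}d\mu\le L\int_0^d(a+y)^{-\lambda}\,\partial_y\varphi(a,y)\,dy.\tag{2}$$
Substituting $\rho=(a+y)/(d-y)$ in the definition gives $\varphi(a,d)=(a+d)\int_{a/d}^\infty\rho^\lambda(1+\rho)^{-2}d\rho$. Differentiating, $\partial_d\varphi(a,d)=J(a/d)$, where
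$$J(h)=\int_0^\infty\frac{\max(\rho,h)^\lambda}{(1+\rho)^2}\,d\rho.$$
We have $J(0)=C_\lambda\ge1$ and $J'(h)=\lambda h^\lambda/(1+h)\le\lambda(1+h)^{\lambda-1}$. Therefore
$$J(h)\le C_\lambda+(1+h)^\lambda-1\le C_\lambda(1+h)^\lambda.$$
So the integrand in (2) is at most $C_\lambda y^{-\lambda}$, whose integral is $C_\lambda\chi(d)$. ∎

### A.2 Proof of Theorem 1

Fix $F$ and a rational $\lambda\in(0,1)$. Let $m_j$, $j=0,1,\dots$, be computable, finitely supported rational approximations that increase to $m$, with $m_0=0$. Interpolate them linearly to obtain weights $m_s$. Let $j(z)$ be the first integer with $m_{j}(\iota(z))>0$, and for $j\ge j(z)$ put
$$G_s(z)=C_\lambda^{-N(z)}\xi_s^\sigma(z)^{-\lambda},\qquad Q_j(z)=\int_{j(z)}^jG_s(z)\,dm_s(\iota(z)),\qquad Q(z)=\sup_jQ_j(z).$$
The $Q_j(z)$ are uniformly computable. Define $q(\iota(z))=\nu(z)^\lambda Q(z)$, with $q=0$ at other indices and when $\nu(z)=0$. Then $q$ is enumerable, $K(q)\le K(F,\lambda)+O(1)$, and $\sum_iq(i)\le1$ by Proposition 1. By (K3), $m-\kappa q$ is enumerable for $\kappa=2^{-K(q)-c_0}$.

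We claim that for every $z$,
$$\kappa\,\nu(z)^\lambda G_\infty(z)\le1.\tag{3}$$
Suppose this fails at $z$, and put $i=\iota(z)$. Choose rationals $0<\gamma<\nu(z)^\lambda$ and $\delta>0$ with $\kappa\gamma G_\infty(z)>1+\delta$. Since $G_s(z)\to G_\infty(z)$, the computable sequence $\kappa\gamma Q_j(z)-(1+\delta)m_j(i)$ is eventually nondecreasing, so its limit is enumerable. Hence all three of the reals
$$\kappa\gamma Q(z)-(1+\delta)m(i),\qquad \kappa\big(\nu(z)^\lambda-\gamma\big)Q(z),\qquad m(i)-\kappa\,\nu(z)^\lambda Q(z)$$
are enumerable. Their sum is $-\delta m(i)$. So $m(i)$ is computable, which contradicts (K4).

Taking logarithms in (3) gives
$$\lambda R_F(z)\le K(F,\lambda)\ln2+O(1)+N\ln C_\lambda.\tag{4}$$
Put $\zeta=\pi^2/6$. The product formula for the sine gives
$$\ln C_\lambda=-\sum_{h\ge1}\ln(1-\lambda^2/h^2)\le\frac{\zeta\lambda^2}{1-\lambda}.$$
Take $\lambda=1/(1+\theta)$, where $\theta$ is a power of two in $[1,N+3]$. For all these choices, the first two terms on the right of (4) total at most $k$, if $c\ge1$ is large enough. Thus
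$$R_F(z)\le k+k\theta+\zeta N/\theta.$$
If $\zeta N\ge k$, choose $\theta$ within a factor $\sqrt2$ of $\sqrt{\zeta N/k}$. This gives $R_F(z)\le k+3\sqrt{kN}$. Otherwise $\theta=1$ gives $R_F(z)\le2k+\sqrt{\zeta kN}$. ∎

### A.3 Proof of Theorem 2

We first show that sweeping weight across a tree creates large regret at some moment. We then arrange for the sweep to stop at such a moment.

Call $W\ge0$ a *flow* if $W(x)\ge W(x0)+W(x1)$ for all $x$. Fix positive integers $j,\ell$, and put $n=j\ell$. Fix an input $o$, and let $v_1,\dots,v_{2n}$ be the first $2n$ inputs.

Form a tree of depth $n$ with root $o$. A node $x$ of depth less than $n$ has the $4n$ children $xbv_h$, ordered first by the label $b$ and then by $h$. Let $z_1,\dots,z_H$ be the leaves in the induced order, and put $u(x)=(4n)^{-\mathrm{depth}(x)}$. Divide the $n$ labels into $j$ consecutive blocks of length $\ell$. For $S\subseteq\{1,\dots,j\}$, let $F_S$ select the labels in the blocks of $S$ and predict them with a fair coin.

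**Lemma 2.** *For every $B\ge1$ there are $\gamma>0$ and $\ell_0$ such that the following holds for all $\ell\ge\ell_0$ and all $j$. Suppose $W_0$ and the differences $W_i-W_{i-1}$ are flows, and that for $1\le i\le H$,*
$$W_0(z_i)\ge u(z_i),\qquad (W_i-W_{i-1})(z_i)\ge u(z_i),\qquad W_H(o)\le B.$$
*Then for some $i$, some node $z$ and some $S$, the predictions of $W_i$ have regret at least $\gamma j\sqrt\ell$ against $F_S$ on $z$.*

*Proof.* All constants depend only on $B$. Let the leaves below $x$ have the indices in $(x^-,x^+]$, and put $D(x)=W_{x^+}(x)-W_{x^-}(x)$. Then $D(x)\ge u(x)$, and $D(x)$ is at least the sum of $D$ over the children of $x$. Put $L=2B$, and call $x$ *light* if $W_H(x)\le Lu(x)$.

**A random walk.** Start at $o$. From a non-leaf $x$, move to each light child $x'$ with probability $D(x')/D(x)$, and stop with the remaining probability $p(x)$. A node whose whole path is light is reached with probability $D(x)/D(o)$, and $1\le D(o)\le B$.

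The minimal nodes that are not light have total $u$-weight at most $B/L=1/2$. So the walk reaches a leaf with probability at least $1/L$. The expected sum of $p(x)$ along the walk is at most $1$.

The regret of $W_i$ on label $b$ at $x$ is
$$r_i(x,b)=\ln\frac{W_i(x0)+W_i(x1)}{2W_i(xb)}.$$
At a light node, $W_i(xb)\ge u(x)/2$ and $W_i(x)\le Lu(x)$. Hence, for $i\le i'$,
$$|r_i(x,b)|\le\ln L,\qquad |r_{i'}(x,b)-r_i(x,b)|\le2\,\frac{W_{i'}(x)-W_i(x)}{u(x)}.\tag{5}$$
If step $t$ moves from $x$ to $x'=xbv_h$, put $X_t=r_{x'^-}(x,b)$. If there is no such move, put $X_t=0$.

**Drift.** The function $\Psi(w_0,w_1)=\sum_bw_b\ln\frac{2w_b}{w_0+w_1}$ is convex and nonnegative. Its partial derivatives at $(W_i(x0),W_i(x1))$ are $-r_i(x,b)$.

For a non-leaf $x$, let $w_b=W_{x^+}(xb)$ and $\Psi_x=\Psi(w_0,w_1)$. For a child $x'$, let $\Delta_b(x')=W_{x'^+}(xb)-W_{x'^-}(xb)$. Convexity and telescoping over the children give
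$$\sum_{x'}\sum_b r_{x'^-}(x,b)\,\Delta_b(x')\ge-\Psi_x.$$
The coefficients $\Delta_b(x')$ sum to at most $D(x)$. We obtain $D(x)\,\mathbb E[X_t\mid x]$ from this sum by lowering the coefficients to a total of $(1-p(x))D(x)$. So at a light node,
$$D(x)\,\mathbb E[X_t\mid x]\ge-\Psi_x-p(x)D(x)\ln L.\tag{6}$$

To sum the $\Psi_x$, put $V(x)=W_{x^+}(x)/u(x)\ge1$ and $\beta_x=(w_0-w_1)/(w_0+w_1)$. The average of $V$ over the children with label $b$ is at most $2w_b/u(x)$. By concavity, the average of $\ln V$ over all children is at most
$$\ln V(x)+\tfrac12\ln(1-\beta_x^2)\le\ln V(x)-\beta_x^2/2.$$
Summing over the tree with weights $u$ gives $\sum_xu(x)\beta_x^2\le2\ln B$.

The inequality $\ln y\le y-1$ gives $\Psi_x\le(w_0+w_1)\beta_x^2$, which is at most $Lu(x)\beta_x^2$ at light nodes. By (6), the negative parts of the conditional means of $X_1,\dots,X_n$ therefore have expected sum at most $2L\ln B+\ln L$.

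**Variance.** Let $x$ be light with $p(x)\le1/(16L^2)$. For $h\le n$, pair the child $x1v_h$ with $x1v_{h+n}$. Between their starting indices:

- $W(x1)$ grows by at least $u(x)/4$, hence by a factor of at least $1+1/(4L)$.
- $W(x0)$ grows by at most $p(x)D(x)\le u(x)/(16L)$, hence by a factor of at most $1+1/(8L)$.

Since $W(x0)/W(x1)\ge1/(2L)$, the two values of $r(x,1)$ differ by at least a positive constant.

Each child has $D(x')/D(x)\ge1/(4nL)$. So at most $4nLp(x)\le n/2$ children are not light, and at least $n/2$ pairs consist of light children. Thus the conditional variance of $X_t$ at $x$ is at least a constant $c_1>0$.

In any block, the expected number of steps attempted from such nodes is at least $\ell/L-16L^2$. Let $Y$ be the sum over the block of $X_t$ minus its conditional mean. For large $\ell$ we get $\mathbb EY^2\ge c_2\ell$. The increments are bounded, so Azuma's inequality gives $\mathbb EY^4\le C\ell^2$. By Hölder's inequality,
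$$\mathbb E\max(Y,0)=\tfrac12\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{2(\mathbb EY^4)^{1/2}}\ge c_3\sqrt\ell.$$

**A single index.** Let $z$ be the last node of the walk, and put $i=z^-$. For each move from $x$ to $x'=xbv_h$ we have $x'^-\le i\le x'^+$. By (5),
$$|r_i(x,b)-X_t|\le2\,\frac{W_{x'^+}(x)-W_{x'^-}(x)}{u(x)}.$$
This move has probability at most $D(x')\le Lu(x)/(4n)$. So the expected error from all moves out of $x$ is at most $LD(x)/(2n)$. Each of the $n$ levels has $\sum_xD(x)\le B$, so the expected total error is at most $LB/2$.

Let $S$ consist of the blocks in which $W_i$ has positive regret along $z$. By the three estimates, the expected regret against $F_S$ is at least $c_3j\sqrt\ell-O(1)$. This proves the lemma with $\gamma=c_3/2$. ∎

*Proof of Theorem 2.* Fix a computable bijection between inputs $o$ and triples $(j,\ell,r)$ of positive integers. The inputs are prefix-free, so (K2) gives $\xi(o)\le C_02^{-K(o)}$ for a constant $C_0\ge1$.

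We enumerate a function $q$ with $\sum_iq(i)\le1$. By (K1) and the recursion theorem, the enumeration may use the prefix $\alpha$ under which $U$ simulates the machine for $q$. Then $m=m^\circ+2^{-|\alpha|}q$, where $m^\circ$ counts the programs that do not extend $\alpha$. At each stage, the *current mixture* uses the current values of $m^\circ$ and $q$. It increases to $\xi$.

Whenever a program $p$ is found with $U(p)=o$, we start the following sweep on the tree for $o=(j,\ell,r)$. All sweeps run in parallel.

1. Add $2^{-|p|-1}u(z_i)$ to $q(\iota(z_i))$ for every leaf $z_i$, and wait.
2. For $i=1,\dots,H$ in turn, add the same amount again to $q(\iota(z_i))$, and wait.

A wait ends at a stage where the current mixture is verified to have regret below $r$ at every node against every $F_S$. These finitely many regrets are computed with a precision that improves with the stage. Each sweep spends at most $2^{-|p|}$, so $\sum_iq(i)\le1$ whatever $\alpha$ is.

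Take $\gamma$ and $\ell_0$ from Lemma 2 for $B=2^{|\alpha|+1}C_0$, enlarging $\ell_0$ so that $\gamma\sqrt{\ell_0}\ge1$. Let $\ell\ge\ell_0$ and $r=\lfloor\gamma j\sqrt\ell\rfloor$.

Suppose $\xi$ has regret below $r$ at every node of this tree against every $F_S$. By continuity, every wait ends in the sweep of a shortest program $p$ for $o$. Let $W_0,\dots,W_H$ be the current mixtures at the ends of these waits, multiplied by $2^{|\alpha|+|p|+1}$. They satisfy the hypotheses of Lemma 2, yet all their regrets are below $r$. This is a contradiction.

So $\xi$ has regret at least $\lfloor\gamma j\sqrt\ell\rfloor$ against some $F_S$ on at most $j\ell$ examples. We can extend the sequence without lowering the regret, by always appending a label to which $\xi$ gives probability at most $1/2$.

For (a), take $j=1$ and $\ell=T$. For (b), the forecaster can read $\ell$ from the first input, so $K(F_S)\le2j+O(1)$. Take $j=\min(\lfloor k/3\rfloor,\lfloor T/\ell_0\rfloor)$ and $\ell=\lfloor T/j\rfloor$. For $k_0$ large enough, $K(F_S)\le k$ and $j\sqrt\ell=\Omega(\sqrt{kT})$. ∎

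### A.4 Proof of Theorem 3

(a) Fix $F$, a rational $\lambda$, and $\delta=2^{-d}$. We enumerate a function $q$ alongside $w$, and follow the mixture with weights $w+\delta q$. At each stage we first update $w$. We then take the next pair $(z,h)$ from a list in which every pair of a string and a positive integer occurs infinitely often. We raise $q(\iota(z))$ by $2^{-h}$ if we can verify, at the precision of that stage, that $E_s(z)>1+1/\delta$ throughout the increase.

At each stage, Proposition 1 gives $(1+1/\delta)\,\delta\sum q\le1+\delta\sum q$. Hence $\sum q\le1$.

The limit mixture $\xi'$ has $E_\infty(z)\le1+1/\delta$ for every $z$. Otherwise, by continuity, for some $h$ all late attempts at $(z,h)$ would succeed, and $q(\iota(z))$ would be infinite.

By (K2) and (K3), $q\le2^{K(F,\lambda)+2\log_2d+O(1)}w$. So for some $d=O(K(F,\lambda)+\ln(N+2))$ we have $\delta q\le w/(N+1)$. The predictions of $\xi'$ then exceed those of $\xi$ by a factor of at most $1+1/(N+1)$. Therefore
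$$\lambda R_F(z)\le(d+1)\ln2+1+N\ln C_\lambda.$$
Choose $\lambda$ as in A.2.

(b) Put $n=|z|$ and truncate all models at length $n$. This leaves the first $n$ predictions unchanged, and it turns $P_{\iota(y)}$ into the point mass on $y$ for every $|y|=n$. Add the remaining point masses with weight zero, so that Proposition 1 applies. Repeat A.2 with $q$ supported on the indices $\iota(y)$, $|y|=n$. Now $K(q)\le K(F,\lambda,n)+O(1)$, and nothing else changes.

(c) The function $M^{[n]}$ is the mixture of the point masses on $\{0,1\}^n$ with enumerable weights $M(y)$, which sum to at most $1$. A prefix machine is also a monotone machine. So the arguments for (K3) and (K4) apply to $M$ and to any enumerable $q$ on $\{0,1\}^n$ with $\sum q\le1$. Repeat A.2 with these weights, again with $K(q)\le K(F,\lambda,n)+O(1)$. ∎
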